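# Counting the modes of geometric skew normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometric skew normal (GSN) distribution has been proposed as a model for clusters that may be multimodal. Its number of modes depends only on the dimension $d$, the geometric parameter $p\in(0,1)$ and the signal-to-noise ratio $\delta=(\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\boldsymbol\mu)^{1/2}$. This number is shown to be nondecreasing in $\delta$ and nonincreasing in $p$ and $d$. Monotonicity in $\delta$ holds for every Gaussian random sum with positive, nonincreasing count probabilities, and fails for some other counts. With $B=d\log 2-2\log(1-p)$, the GSN is unimodal when $\delta^2\le B-2$, and the exact threshold is $\delta^2=B+O(\log B)$ for large $B$. For each fixed $d$, asymptotic formulae for the number of modes are obtained in every regime in which it diverges. At a fixed $\delta>0$, letting $p\to0$ produces unboundedly many modes if and only if $d=1$. Finally, a mixture of two unimodal univariate GSN distributions can have arbitrarily many modes.

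**Keywords:** Model-based clustering; Multimodality; Random sums; Heat equation; Renewal density.

## 1 Introduction

Model-based clustering represents each cluster by one member of a parametric family, so the shapes available in that family determine what is reported as a single cluster. Most families in use are unimodal. An exception is the geometric skew normal (GSN) distribution of Kundu (2014, 2017), the law of a sum of a geometric number of independent normal vectors. Redivo et al. (2020) adopted it so that a cluster could have several modes. From plots of the univariate density, they observed that modes are gained as $|\mu/\sigma|$ grows and as $p$ falls. We know of no proof of these observations, and of no result saying how many modes a GSN cluster has.

Much is known about the modes of finite Gaussian mixtures. Their critical points lie on a ridgeline manifold (Ray and Lindsay, 2005), and two components in $d$ dimensions give at most $d+1$ modes (Ray and Ren, 2012). Améndola et al. (2019) and Nguyen (2026) give bounds for general numbers of components, and Améndola and Rodriguez (2026) and Okuno (2026) prove that the number of modes is always finite. These results do not cover the GSN, which has infinitely many Gaussian components.

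Two other lines of work come closer. For univariate mixtures with a common variance, the number of modes is monotone in that variance (Silverman, 1981), and equally spaced means can be used to produce many modes (Kashyap and Krishnapur, 2020). Silverman's argument relies on the fact that raising the common variance is a convolution. This is not so for the GSN, whose component variances are proportional to their means. For normal variance-mean mixtures, Yu (2011) deduced unimodality from unimodality of a suitably weighted mixing density. The GSN is such a mixture, but its mixing law is discrete, and all of its extra modes come from that discreteness.

Here, we prove an analogue of Silverman's theorem for Gaussian random sums with positive, nonincreasing count probabilities, in every dimension, and then count the modes of the GSN. The main idea is to view the density as a snapshot of a heat flow that receives one impulse per unit of time. When the impulses are equal, the flow is periodic, and Sturm's theorem on zeros shows that its modes never disappear. The periodic flow then confines the modes of the random sum to separate intervals, where they can be followed one at a time.

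Section 2 reduces the problem to one dimension, and Section 3 gives the monotonicity results. Section 4 locates the onset of multimodality, Section 5 counts the modes, and Section 6 treats mixtures. A discussion follows in Section 7, and the proofs are in the Appendix.

## 2 The geometric skew normal distribution

Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be i.i.d. $\mathrm{MVN}_d(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite. Let $N$ be independent of them, with $P(N=n)=w_n$ for $n\ge1$. We call $\boldsymbol X=\sum_{i=1}^N\boldsymbol X_i$ a *Gaussian random sum*. It has a GSN distribution when $w_n=p(1-p)^{n-1}$, and we always take $0<p<1$. Write

$$\delta=(\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\boldsymbol\mu)^{1/2},\qquad \kappa=\delta^2,\qquad \lambda=-\log(1-p),\qquad \beta=(d-1)/2 .$$

A *mode* is any local maximum of the density, however small. If $\boldsymbol\mu=\boldsymbol 0$, the origin is the only mode, so we assume $\delta>0$ until Section 6.

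The following reduction is taken from Yu (2011). Put

$$\varphi_s(x)=\sqrt{\frac{\kappa}{2\pi s}}\exp\left\{-\frac{\kappa(x-s)^2}{2s}\right\},\qquad c_n=n^{-\beta}w_n .$$

At a point $x\boldsymbol\mu+\boldsymbol b$ with $\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\boldsymbol b=0$, the density of $\boldsymbol X$ is proportional to $\sum_nc_n\varphi_n(x)\exp\{-\boldsymbol b^T\boldsymbol\Sigma^{-1}\boldsymbol b/(2n)\}$. The modes are therefore the points $x\boldsymbol\mu$ for which $x$ is a local maximum of

$$F(x)=\sum_{n\ge1}c_n\varphi_n(x).\tag{1}$$

Since $\varphi_s'(x)=\kappa(1-x/s)\varphi_s(x)$, the function $F$ increases on $(-\infty,1]$. For the GSN we may take $c_n=n^{-\beta}e^{-\lambda n}$, and we denote its number of modes by $M_d(\delta,p)$.

## 3 Monotonicity of the number of modes

### 3.1 Gaussian random sums

**Definition 1.** A sequence $c$ is *admissible* if $c_1\ge c_2\ge\cdots>0$ and $c_n\to0$.

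Every Gaussian random sum with positive, nonincreasing $w_n$ has admissible weights, whatever its dimension. This includes geometric, logarithmic and zeta counts. Summability of $c$ is not required.

**Theorem 1.** *Let $c$ be admissible.*

*(a) There are thresholds $\eta_2,\eta_3,\ldots\in[0,\infty)$, depending only on $c$, such that $F$ has exactly*

$$1+\#\{n\ge2:\ \delta>\eta_n\}$$

*modes. In particular, this number, which may be infinite, is nondecreasing in $\delta$.*

*(b) The heights of the modes decrease strictly from left to right.*

*(c) Suppose $\tilde c$ is admissible and $\tilde c_n/c_n$ is nonincreasing and not constant. Then $\tilde\eta_n\ge\eta_n$ for every $n$, with strict inequality when $\eta_n>0$.*

The thresholds have a simple meaning. The renewal density $R=\sum_{n\ge1}\varphi_n$ increases on a sequence of intervals $I_1,I_2,\dots$ of $(0,\infty)$, which we call *cells*. Every mode of $F$ lies in a cell, and no cell holds more than one. The first cell is always occupied, and $I_n$ is occupied exactly when $\delta>\eta_n$.

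Unlike Silverman's theorem, Theorem 1 needs a condition on the weights. Let $d=1$ and $N\in\{1,2\}$, with $w_2/w_1=2^{3/2}e^{-1/3}$. All critical points lie in $(1,2)$, where $F'$ has the sign of

$$H(x,\kappa)=\log\frac{2-x}{x-1}+\kappa\,\frac{x^2-2}{4}-\frac13 .$$

This function runs from $+\infty$ to $-\infty$ and has at most two critical points in $x$. At $(x,\kappa)=(3/2,16/3)$ we have $H=H_x=0$, $H_{xx}>0$ and $H_\kappa>0$. Hence there are two modes for $\kappa$ slightly below $16/3$, and only one for $\kappa$ slightly above it.

### 3.2 The geometric case

**Theorem 2.** *The number $M_d(\delta,p)$ is finite, nondecreasing in $\delta$, and nonincreasing in $p$ and in $d$. The thresholds $\eta_n(d,p)$ are positive and strictly increasing in $p$ and in $d$. When $d=1$, they satisfy $\eta_2<\eta_3<\cdots$.*

Theorem 2 proves the two monotonicity observations of Redivo et al. (2020). It also compares a GSN vector with its projections. A surjective linear image of $\boldsymbol X$ is GSN with the same $p$ and a signal-to-noise ratio of at most $\delta$, and this value is attained by $\boldsymbol\mu^T\boldsymbol\Sigma^{-1}\boldsymbol X$. That one projection therefore has at least as many modes as any other, and at least as many as $\boldsymbol X$ itself.

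## 4 The onset of multimodality

By Theorem 2, the GSN is unimodal exactly when $\delta\le\eta(d,p):=\min_n\eta_n(d,p)$. For $n\ge2$, define

$$\ell_n=(n-1)\log\frac{n}{n-1},\qquad B_n=2\lambda(n-1)+d\,\ell_n,\qquad B=B_2=2\lambda+d\log2 .$$

The sequence $\ell_n$ increases from $\log 2$ to $1$.

**Theorem 3.**

*(a) The GSN is unimodal if $\delta^2\le B-2$. It is multimodal if $\delta^2\ge8$ and $\delta^2-2\log(2e\delta^2)\ge B$. Consequently $\eta^2=B+O(\log B)$ as $B\to\infty$, uniformly in $d$ and $p$.*

*(b) Every mode $x\boldsymbol\mu$ satisfies $(x-1)(2\lambda+d/x)\le\delta^2+2$.*

*(c) $\eta_n^2/B_n\to1$ along any sequence of values of $(n,d,p)$ for which $B_n/n\to\infty$.*

*(d) If $d\ge2$, then $\inf_p\eta(d,p)>0$.*

As an illustration, Figure 5(a) of Redivo et al. (2020) displays skewness using a GSN with $d=2$, $p=1/2$ and $\delta^2=12.5$. There $B\approx2.77$ and $\delta^2-2\log(2e\delta^2)\approx4.06$, so that density is in fact multimodal.

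In high dimensions, multimodality requires $\delta^2$ to be proportional to $d$. Fix $p$ and let $\delta^2/d\to a>0$ as $d\to\infty$. If $a<1$ and $a$ is not one of the $\ell_n$, parts (b) and (c), with Lemma 5 of the Appendix, give

$$M_d(\delta,p)\to1+\#\{n\ge2:\ell_n<a\}.$$

The second, third and fourth modes thus appear at $a\approx0.693$, $0.811$ and $0.863$. If $a\ge1$, the number of modes diverges.

## 5 Counting the modes

Let

$$\theta(u,v)=\sum_{n\in\mathbb Z}\frac{e^{-(u-n)^2/(2v)}}{\sqrt{2\pi v}},\qquad \Lambda(v)=\max_u\frac{\theta_u(u,v)}{\theta(u,v)} .$$

We show in Appendix A.7 that $\Lambda$ is a decreasing bijection of $(0,\infty)$, and that its inverse $\tau$ satisfies

$$\tau(a)\sim\frac{\log(1/a)}{2\pi^2}\quad(a\to0),\qquad \tau(a)\sim\frac1{2a}\quad(a\to\infty).\tag{2}$$

Also put

$$C(\delta)=\frac{\operatorname{Im}\sqrt{\delta^2+4\pi i}}{2\pi\left(\operatorname{Re}\sqrt{\delta^2+4\pi i}-\delta\right)} .$$

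**Theorem 4.** *Fix $d$.*

*(a) If $\delta^2/(1+\lambda)\to\infty$, then*

$$M_d(\delta,p)\sim\delta^2\,\tau\!\left(\lambda+\frac{d-1}{\delta^2}\right).$$

*(b) For each $D<\infty$, uniformly in $0<\delta\le D$ and $0<p<1$,*

$$M_1(\delta,p)=C(\delta)\log\left(1+\frac{\delta^2}{\lambda}\right)+O(1),\qquad M_d(\delta,p)=O(1)\quad(d\ge2).$$

*(c) $M_d(\delta,p)$ is bounded on every set on which $\delta^2/\lambda$ is bounded.*

By (c), every parameter sequence along which $M_d$ diverges has a subsequence covered by (a) or (b).

The univariate and multivariate cases differ sharply. When $d=1$, every $\delta>0$ yields arbitrarily many modes as $p\to0$. Since $C(0)=1/(2\pi)$, for small $\delta$ each further mode costs, on average, a factor of about $e^{2\pi}\approx535$ in $p$. When $d\ge2$, sufficiently small $\delta$ gives a unimodal density for every $p$. For larger $\delta$ the count saturates as $p\to0$, with

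$$\sup_pM_d(\delta,p)\sim\frac{\delta^2\log\delta}{\pi^2}\qquad(\delta\to\infty).$$

## 6 Modes of GSN mixtures

A mixture of two univariate Gaussians has at most two modes. No such bound holds for the GSN, even if the components are required to be unimodal.

**Theorem 5.** *For every $m$, there is a mixture of two unimodal univariate GSN distributions with at least $m$ modes.*

## 7 Summary and discussion

The modes of a GSN distribution are governed by thresholds in the single quantity $\delta$, and these move monotonically with $p$ and $d$. Posterior draws of $(\delta,p)$ can therefore be converted into the posterior probability that a fitted cluster is multimodal, by comparison with one monotone curve. Low-dimensional plots can be a poor guide to this question. If $\delta$ is large but $\delta^2\le d\log2-2$, the joint density is unimodal, while for fixed $p$ one of its projections has about $\tau(\lambda)\delta^2$ modes.

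Some limitations should be noted. We count all modes, and many of those in Theorem 4 are far too shallow to be seen in data. The ordering $\eta_2<\eta_3<\cdots$ is proved only for $d=1$, although none of the multivariate results depends on it. Theorem 5 is univariate and leaves the mixing proportion unrestricted. We do not know whether it has an analogue for $d\ge2$.

## Appendix

### A.1 Local identities

Let $c$ be any bounded positive sequence. For $x>0$, let $E$ denote expectation when $N$ has the law

$$\pi_n=c_n\varphi_n(x)/F(x)\ \propto\ c_nn^{-1/2}\exp\{-\kappa(n+x^2/n)/2\},$$

and put $Y=x/N$. Differentiation gives

$$F'/F=\kappa(1-EY),\qquad F''/F=\kappa^2E(1-Y)^2-\kappa EY/x .\tag{3}$$

**Lemma 1.**

*(a) If $\tilde c_n/c_n$ is positive, nonincreasing and not constant, then $(\tilde F/F)'<0$ on $(0,\infty)$. In particular, $\tilde F'<0$ wherever $F'\le0$.*

*(b) If $F'(x)=0\le F''(x)$, then $\kappa x^2>\kappa+1$ and $\kappa(EN-x)\ge1/x$. Hence $F$ has at most one critical point with $\delta x\le1$.*

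*(c) If $F'(x)=F''(x)=0$, then*

$$\partial_\kappa F'(x)=\frac{\kappa^2}{2}\int_x^\infty\xi e^{-\kappa(\xi-x)}\{F(x)-F(\xi)\}\,d\xi .$$

*Proof.* (a) This is the usual likelihood-ratio argument (Karlin, 1968). The ratio $\tilde F/F=E(\tilde c_N/c_N)$ has derivative $-\kappa\operatorname{Cov}(\tilde c_N/c_N,Y)<0$. The same argument applies when the indices of the $\varphi_n$ are all shifted by a common amount.

(b) By (3), $EY=1$ and $\operatorname{Var}Y\ge1/(\kappa x)$. Since $0<Y\le x$, we have $\operatorname{Var}Y\le x-1$, so $\kappa x^2\ge\kappa x+1>\kappa+1$. Also $EN-x=xE\{(Y-1)^2/Y\}\ge\operatorname{Var}Y$. Finally, all critical points with $\delta x\le1$ are strict maxima, so there cannot be two of them.

(c) Now $\operatorname{Var}Y=1/(\kappa x)$, and so

$$\partial_\kappa F'=\tfrac12\kappa xF\operatorname{Cov}(Y,Y+1/Y)=\tfrac12\kappa F\,(x+1/\kappa-EN).$$

The measure $\kappa\xi e^{-\kappa(\xi-x)}d\xi$ on $(x,\infty)$ has total mass $x+1/\kappa$, and the integral of $\varphi_n$ against it is $n\varphi_n(x)$. The integral of $F$ against it is therefore $F(x)EN$. ∎

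### A.2 A Fourier expansion

Let $c_n=n^{-\beta}e^{-\lambda n}$, now allowing $\lambda=0$. For $k\in\mathbb Z$, put

$$\gamma_k=\sqrt{\kappa+2\lambda+4\pi ik},\qquad\rho_k=\gamma_k/\delta,\qquad\sigma_k=\kappa(\rho_k-1),\qquad r=\delta x,\qquad\nu=1-d/2 .$$

Set $\varphi_s=0$ for $s\le0$. For $x>0$, the function $s\mapsto s^{-\beta}e^{-\lambda s}\varphi_s(x)$ is a Schwartz function. Its Fourier transform at $k$ is $\sqrt{2\kappa/\pi}\,e^{\kappa x}(x/\rho_k)^\nu K_\nu(\gamma_kr)$, by the standard integral for the Bessel function $K_\nu$ (Olver et al., 2010, 10.32.10). Poisson summation and $(z^\nu K_\nu)'=-z^\nu K_{\nu-1}$ give

$$F'(x)=\kappa\sqrt{2\kappa/\pi}\,e^{\kappa x}\sum_k(x/\rho_k)^\nu\{K_\nu(\gamma_kr)-\rho_kK_{\nu-1}(\gamma_kr)\}.\tag{4}$$

For $|z|\ge1$ and $|\arg z|\le\pi/4$, we have $K_\nu(z)=\sqrt{\pi/(2z)}\,e^{-z}\{1+(4\nu^2-1)/(8z)+O(z^{-2})\}$. Since $\operatorname{Re}\sigma_k\ge0$ and $|\rho_k|\ge1$, it follows that

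$$F'(x)=-x^{-\beta}\sum_k\rho_k^{\beta-1}\left(\sigma_k+\frac\beta x\right)\left\{1+O\!\left(\frac1{\kappa x}\right)\right\}e^{-\sigma_kx}\qquad(\kappa x\ge1),\tag{5}$$

with a constant depending only on $d$. When $d=1$ there is no error term, and for all $x>0$,

$$F'(x)=-\kappa e^{\delta r}\sum_k(1-\delta/\gamma_k)e^{-\gamma_kr}.\tag{6}$$

Note that $\operatorname{Re}\gamma_k\ge\sqrt{2\pi|k|}$ and that $\operatorname{Re}\gamma_k$ increases strictly with $|k|$.

Suppose $\kappa\to\infty$ with $\lambda$ bounded. Taylor expansion gives, for each fixed $k$,

$$\sigma_k-\sigma_0=2\pi ik/\rho_0+2\pi^2k^2/\kappa+O(\kappa^{-2}).\tag{7}$$

Moreover $|\sigma_k|\le\lambda+2\pi|k|$ and $|\rho_k|=O(1+|k|)$. Since $\operatorname{Re}\sqrt{1+iu}-1$ is comparable to $\min(u^2,|u|^{1/2})$, we also have $\kappa\operatorname{Re}(\sigma_k-\sigma_0)\ge a|k|^{1/2}$ for some $a>0$. These bounds justify termwise limits in (5) whenever $x/\kappa$ is bounded away from zero.

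Now take $\beta=\lambda=0$ and define

$$R(x,t)=\sum_{n\in\mathbb Z}\varphi_{n+t}(x).$$

This has period 1 in $t$, and $R(x,0)=R(x)$. The shift by $t$ multiplies the $k$th term of (6) by $e^{2\pi ikt}$, and the term $k=0$ vanishes. Hence

$$R_x(x,t)=-2|\sigma_1/\rho_1|\,e^{-x\operatorname{Re}\sigma_1}(\cos\vartheta+\mathcal E),\qquad\vartheta=x\operatorname{Im}\sigma_1-2\pi t-\arg(\sigma_1/\rho_1),$$

where $\mathcal E$ collects the terms with $|k|\ge2$.

**Lemma 2.** *Suppose either that $\delta\le D$ and $r\ge r_D$, for a suitable constant $r_D$, or that $\kappa$ is sufficiently large and $x\ge\kappa/20$. Then $R_x\ne0$ when $\vartheta\in\pi\mathbb Z$. Between consecutive such points, $R_x(\cdot,t)$ has exactly one zero, and it is simple.*

*Proof.* It suffices that $|\mathcal E|+|\mathcal E_x|/\operatorname{Im}\sigma_1\le1/2$, since then zeros occur only where $|\sin\vartheta|\ge\sqrt3/2$. In the first case, the left side tends to zero as $r\to\infty$, uniformly in $\delta\le D$. This follows from (6), because $|1-\delta/\gamma_1|$, $\operatorname{Im}\gamma_1$ and $\operatorname{Re}(\gamma_2-\gamma_1)$ are bounded away from zero. In the second case, (7) bounds it by $\sum_{k\ge2}k(k+1)e^{-\pi^2(k^2-1)/10}+o(1)$, and the sum is less than $0.33$. ∎

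### A.3 The periodic heat flow

For $x>0$, the function $\varphi_t(x)$ is smooth in $t\in\mathbb R$ and solves

$$u_t=u_{xx}/(2\kappa)-u_x .\tag{8}$$

So do $R$ and $R_x$. We use the following classical result (Sturm, 1836; see Angenent, 1988, and Angenent and Fiedler, 1988).

**Sturm's theorem.** *Let $u$ solve (8) near $\{a(t)\le x\le b(t),\ t_1\le t\le t_2\}$, where $a<b$ are continuous and $u\neq0$ on both lateral curves. The number $Z(t)$ of zeros of $u(\cdot,t)$ in $(a(t),b(t))$, counted with multiplicity, is finite and nonincreasing. If there is a multiple zero at time $t_0$, then $Z(t)\le Z(t_0)-2$ for $t>t_0$.*

Locally, a zero of order $m$ behaves like the $m$th heat polynomial, with $m$ simple real zeros just before and $m\bmod2$ just after. The next lemma describes the zeros created by an impulse.

**Lemma 3.** *Let $G=\sum_{j\ge0}b_j\varphi_{s+j}$, where $b$ is a fixed bounded positive sequence. For small $s>0$, $G'$ has exactly two zeros in $(0,1/2]$. They are simple and lie in $(s,2s)$ and $(2s,1/2)$.*

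*Proof.* Write $G'=b_0\varphi_s'+A$, where $A$ is smooth and positive for $(x,s)\in[0,1/2]\times[0,1]$. Then $G'>0$ on $(0,s]$. For small $s$, also $G'(2s)<0<G'(1/2)$. On $(s,1/2]$, the zeros of $G'$ are those of $\log A-\log(-b_0\varphi_s')$, whose second derivative is at least $\kappa/s-O(1)>0$. ∎

**Lemma 4.** *There are smooth functions $z,y$ on $(0,\infty)$ such that, for $0<t\le1$, the positive zeros of $R_x(\cdot,t)$ are*

$$z(t)<y(t)<z(t+1)<y(t+1)<\cdots .$$

*All are simple, the points $z$ are maxima of $R$, and $R(z(s),s)$ is strictly decreasing in $s$.*

*Proof.* Let $x=b(t)$ be the line $\vartheta=2\pi J$, for a large integer $J$. Let $Z(t)$ count the zeros of $R_x(\cdot,t)$ in $(0,b(t))$, with multiplicity. Lemma 2 and periodicity give $Z(1)=Z(0)+2$.

For $0<t\le1$ we have $R_x>0$ on $(0,t]$. Sturm's theorem on $(t/2,b(t))$ thus shows that $Z$ is nonincreasing on $(0,1]$. For small $t>0$, Lemma 3 and Sturm's theorem on $(1/2,b(t))$ give $Z(t)\le Z(0)+2$.

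Hence $Z(t)=Z(0)+2$ throughout $(0,1]$, and no multiple zero can occur at any $t\in[0,1)$. As $J$ is arbitrary, all zeros are simple. They move smoothly, and two are added on the left at each integer time, which gives the stated labelling. Finally, by (8),

$$\frac{d}{ds}R(z(s),s)=R_t=R_{xx}/(2\kappa)<0 .\qquad∎$$

Write $z_n=z(n)$, $y_n=y(n)$ and $y_0=0$. The cells are $I_n=(y_{n-1},z_n)$. Their endpoints are continuous in $\kappa$, because the zeros of $R'$ are simple and none lies in $(0,1]$. Lemma 4 also gives

$$R(\xi)<R(z_n)\qquad\text{for all }\xi>z_n .\tag{9}$$

**Lemma 5.** *If $1\le n\le\kappa/16$, then $z_n<n+1/4<y_n$. Moreover, $\#\{n:z_n\le X\}\sim X$ as $\kappa\to\infty$ and $X\to\infty$ in any manner.*

*Proof.* Let $\kappa\ge16$ and $0<s\le\kappa/16$. Put $x=s+\min(s,1)/4$, $S=\max(s,1)$ and $T=\kappa/S\ge16$. We measure the terms of $R_x(x,s)$ in units of $\kappa\sqrt{\kappa/(2\pi)}\,S^{-3/2}$.

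The term $\varphi_s'(x)$ is at most $-\frac14e^{-T/32}$, and the terms with smaller index are negative. Since $s+j\le2jS$, the term $\varphi_{s+j}'(x)$ is at most $je^{-9Tj/64}$ for $j\ge1$. For $T\ge16$,

$$e^{T/32}\sum_{j\ge1}je^{-9Tj/64}<0.22,$$

so $R_x(x,s)<0$. By Lemma 3, $z(s)<x<y(s)$ for small $s$, and by continuity this persists up to $s=\kappa/16$.

The count follows from this for $X\le\kappa/20$. Beyond that point, Lemma 2 gives one maximum per length $2\pi/\operatorname{Im}\sigma_1=1+o(1)$. ∎

### A.4 Proof of Theorem 1

**Lemma 6.** *Let $c$ be admissible. Then $F'<0$ on each $[z_n,y_n]$. In $I_1$, $F'$ has exactly one zero, which is simple. In $I_n$, for $n\ge2$, it has no zero, one double zero, or two simple zeros.*

*Proof.* For $t\le0$, put $F(x,t)=\sum_{j\ge1}c_j\varphi_{j+t}(x)$. This solves (8), and $F(x,0)=F(x)$. No tail of $c$ is constant, so Lemma 1(a) gives $F_x<0$ wherever $R_x\le0$. This proves the first claim.

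Fix $n$ and follow the flow at times $t=s-n$, for $0<s\le n$. For $s\le1$, we have $F_x>0$ on $(0,s]$ and $F_x<0$ at $z(s)$. For small $s$, Lemma 3, applied to both $F$ and $R$, shows that $F_x$ has exactly one zero in $(0,z(s))$, which is simple. By Sturm's theorem on $(s/2,z(s))$ and the change of sign, this remains true up to $s=1$. That settles $n=1$.

Let $n\ge2$ and let $s$ be slightly greater than 1. Sturm's theorem leaves at most one zero in $[1/2,z(s))$. By Lemma 3, $y(s-1)>2(s-1)$, and there is at most one zero in $(y(s-1),1/2)$. So there are at most two zeros, with multiplicity, in $(y(s-1),z(s))$. Since $F_x<0$ at both ends for all $1<s\le n$, Sturm's theorem carries this bound to $s=n$, and the number of zeros is even. ∎

Suppose $F'(x)=0$ and $F''(x)\le0$. By Lemma 6, $x$ is the last zero of $F'$ in its cell $I_n$, so $F$ decreases strictly on $[x,z_n]$. For $\xi>z_n$, (9) and the decrease of $F/R$ give $F(\xi)<F(z_n)$. Thus

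$$F(\xi)<F(x)\qquad\text{for all }\xi>x .\tag{10}$$

This proves (b). Together with Lemma 1(c), it also shows that $\partial_\kappa F'>0$ at every double zero of $F'$.

For $n\ge2$, let $m_n(\kappa)$ be the maximum of $F'$ over the closure of $I_n$. It is continuous in $\kappa$. By Lemma 6, $I_n$ holds one mode if $m_n>0$, and none otherwise. If $m_n(\kappa_0)=0$, the maximum is attained only at an interior double zero, where $\partial_\kappa F'>0$. Hence $m_n$ is negative just below $\kappa_0$ and positive just above it, and so $m_n$ has at most one zero.

For large $\kappa$ we have $F'(n-1/4)>0$. Indeed, the terms with index at least $n$ are positive there, and the $n$th dominates those before it. By Lemma 5, this point lies in $I_n$, so $m_n>0$ for large $\kappa$. Therefore $m_n$ has the sign of $\delta-\eta_n$, for some $\eta_n\in[0,\infty)$, which proves (a).

For (c), suppose $\eta_n>0$ and take $\delta=\eta_n$. Then $m_n=0$, so $\tilde m_n<0$ by Lemma 1(a), and $\tilde\eta_n>\eta_n$. ∎

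### A.5 Proof of Theorem 2

For the GSN and $j\ge2$,

$$2(j-1)\log(\pi_{j-1}/\pi_j)=B_j+\kappa(j-1-x^2/j).\tag{11}$$

Multiply by $\pi_j$ and sum over $j\ge2$. Since $\log a\le a-1$, the left side sums to at most $2\sum_{j\ge2}(j-1)(\pi_{j-1}-\pi_j)=2$. At a critical point $EY=1$, so, with $B_1=0$,

$$EB_N+\kappa(EN-x)+\kappa x^2\pi_1\le\kappa+2 .\tag{12}$$

Now $EN\ge x$ by Jensen's inequality, and $\ell_j\ge1-1/j$. Every critical point therefore satisfies

$$(x-1)(2\lambda+d/x)\le\kappa+2 .\tag{13}$$

The critical points are thus bounded, and there are finitely many by Lemma 6. For fixed $p$ and small $\delta$, (13) forces $\delta x\le1$. The density is then unimodal by Lemma 1(b), so all the thresholds are positive. Raising $p$ or $d$ multiplies $c_n$ by a decreasing sequence, and Theorem 1 gives the monotonicity statements.

When $d=1$, we have $F(x,-1)=e^{-\lambda}F(x,0)$. If $\delta=\eta_n$, then $F_x(\cdot,-1)$ has only a double zero in $I_n$. Apply Sturm's theorem on $(y(n+t),z(n+1+t))$ for $-1\le t\le0$. It shows that $F'$ has no zero in $I_{n+1}$, so $\eta_n<\eta_{n+1}$. ∎

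### A.6 Proof of Theorem 3

(a) A multimodal $F$ has a critical point with $F''\ge0$. At that point $\pi_1\le1/x$, because $EY=1$. Inserting Lemma 1(b) and $B_j\ge B$, for $j\ge2$, into (12) gives

$$B(1-\pi_1)+\pi_1+(\kappa+1)\pi_1<\kappa+2 .$$

Hence $B<\kappa+2$.

Conversely, let $\kappa\ge8$. For $j\ge2$ we have $(j-5/4)j^{-3/2}<0.35$ and $(j-5/4)^2/(2j)\ge9(j-1)/64$. Since

$$0.35\sum_{j\ge1}e^{-9\kappa j/64}<\tfrac14e^{-\kappa/32},$$

it follows that $R'(5/4)<0$, and so $F'(5/4)<0$. At $x=2-1/\kappa$, we have $1-EY>\pi_2/(2\kappa)-\pi_1$, while (11) gives $2\log(\pi_2/\pi_1)\ge\kappa-2-B$. Under the stated condition $F'(x)>0$, so there are at least two modes.

(b) This is (13).

(c) Fix $0<\epsilon<1/4$, and let $\kappa/n$ be large in terms of $\epsilon$. By Lemma 5, the interval $(n-3/4,n+1/4)$ contains $I_n$ and meets no other cell. It suffices to show that $I_n$ is occupied if $B_n\le(1-3\epsilon)\kappa$, and empty if $B_n\ge(1+3\epsilon)\kappa$. Put $h=e^{-\epsilon\kappa/(4n)}$, which is small.

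In the first case, take $x=n-\epsilon$. For $2\le j\le n$, the right side of (11) is at most $-\epsilon\kappa$, so $\pi_{j-1}\le h\pi_j$. Using $n/(n-i)\le i+1$ for $1\le i<n$, we get

$$1-EY\ge\frac{\pi_n}{n}\Big\{\epsilon-\sum_{i\ge1}i(i+1)h^i\Big\}>0 .$$

In the second case, let $x\in[n-3/4,n+1/4]$. Put $m=n-1$ if $x\le n+\epsilon$, and $m=n$ otherwise, so that $x\ge m+\epsilon$. For $j>m$, the right side of (11) is at least $\kappa(j-m-1+\epsilon/2)$, so $\pi_j\le h\pi_{j-1}$. Hence

$$EY-1\ge\frac{\pi_m}{m}\Big\{\epsilon-\sum_{i\ge1}ih^i\Big\}>0 .$$

By (3), both claims follow.

(d) By Theorem 1(c), it suffices to show that $F$ is unimodal for small $\delta$ when $c_n=n^{-1/2}$, which is the case $d=2$, $\lambda=0$. Let $\delta\le1$. By (4), $F'$ has the sign of

$$\sum_k\{\delta K_0(\gamma_kr)-\gamma_kK_1(\gamma_kr)\}.$$

The function $ze^{2z}\{K_1(z)-K_0(z)\}$ is positive on $(0,\infty)$, with limits 1 and $\infty$, so it is bounded below by some $a>0$. The term $k=0$ is therefore at most $-ae^{-2r}/r$. The other terms sum to $O(e^{-\sqrt{2\pi}\,r})$ for $r\ge1$, uniformly in $\delta$. Since $\sqrt{2\pi}>2$, we have $F'<0$ for $r\ge r_*$, where $r_*$ is an absolute constant.

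For $1\le r\le r_*$, by (1), $F'$ has the sign of

$$\sum_n\Big(\delta-\frac rn\Big)\frac{e^{-\delta^2n/2-r^2/(2n)}}{n}\le\delta\sum_n\frac{e^{-\delta^2n/2}}{n}-e^{-(1+r_*^2)/2},$$

which is negative for small $\delta$. Lemma 1(b) covers $r\le1$. ∎

### A.7 Proof of Theorem 4

*The function $\Lambda$.* The function $\Lambda(v)\theta(\cdot,v)-\theta_u(\cdot,v)$ is nonnegative and not identically zero, and Gaussian smoothing makes it strictly positive. So the continuous function $\Lambda$ is strictly decreasing. The series $\theta=\sum_ke^{-2\pi iku-2\pi^2k^2v}$ gives $\Lambda(v)\sim4\pi e^{-2\pi^2v}$ as $v\to\infty$.

Next, $v\theta_u/\theta=\bar n(u)-u$, where $\bar n(u)$ is the mean of the law on $\mathbb Z$ proportional to $e^{-(u-n)^2/(2v)}$. This mean increases in $u$, equals $u$ on $\frac12\mathbb Z$, and tends to 0 as $v\to0$ when $|u|<1/2$. Thus $v\Lambda(v)\to1/2$ as $v\to0$, and (2) follows.

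*Part (a).* By passing to subsequences, we may suppose that $\lambda\to\lambda_0\in[0,\infty]$.

If $\lambda_0=\infty$, Theorem 3(c) gives $\eta_n^2\sim2\lambda(n-1)$ uniformly in $n$. Hence $M_d\sim\kappa/(2\lambda)$, as required by (2).

Otherwise put $v=x/\kappa$ and fix a small $\epsilon>0$. By Lemmas 5 and 6, there are at most $\{1+o(1)\}X$ modes in $(0,X]$ when $X\to\infty$.

If $0<\lambda_0<\infty$, then (5) and (7) give, uniformly in $v\ge\epsilon$,

$$x^\beta e^{\sigma_0x}F'(x)=\theta_u(u,v)-\lambda_0\theta(u,v)+o(1),\qquad u=x/\rho_0 .$$

So $F'<0$ for $v\ge\tau(\lambda_0)+\epsilon$. For $\epsilon\le v\le\tau(\lambda_0)-\epsilon$, $F'$ is negative at integer values of $u$, where $\theta_u=0$. It is positive somewhere between each consecutive pair of them, since $v$ changes there by only $O(1/\kappa)$. As $\rho_0\to1$ and $\epsilon$ is arbitrary, $M_d\sim\kappa\tau(\lambda_0)$.

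If $\lambda_0=0$, define $L\to\infty$ by $e^{-L}=\lambda+2\beta/\kappa$. Uniformly in $v\ge1$, (5) and (7) give

$$-x^\beta e^{\sigma_0x}F'(x)=\{1+o(1)\}\Big(\lambda+\frac\beta x\Big)+4\pi e^{-\{2\pi^2+o(1)\}v}\{\sin(x\operatorname{Im}\sigma_1)+\mathcal E_1\},$$

where $|\mathcal E_1|\le1/2$ and $\operatorname{Im}\sigma_1\to2\pi$. Here $e^{-L}/(2v)\le\lambda+\beta/x\le e^{-L}$. So $F'<0$ for $v\ge(1+\epsilon)L/(2\pi^2)$. For $1\le v\le(1-\epsilon)L/(2\pi^2)$, its sign alternates at the extrema of the sine. Thus $M_d\sim\kappa L/(2\pi^2)$, as required by (2).

*Part (b).* For $d\ge2$, Theorem 1 bounds $M_d$ by the number of modes for $c_n=n^{-1/2}$ and $\delta=D$. This is finite, because the term $k=0$ dominates (5) for large $x$.

Let $d=1$. We first show that $R'$ has a bounded number of zeros with $r\le r_D$, uniformly in $\delta\le D$. Lemma 1(b) covers $r\le1$. With $\lambda=0$, the sum over $k\ne0$ in (6) is holomorphic in $|\arg r|<\pi/4$, is continuous in $\delta\in[0,D]$, and never vanishes identically. Hurwitz's theorem and compactness then bound its number of zeros in $[1,r_D]$. By Lemmas 2 and 6, the number of modes with $r\le r'$ is therefore at most

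$$\frac{r'}{2\pi}\operatorname{Im}\sqrt{\kappa+4\pi i}+O(1).\tag{14}$$

Suppose $\lambda\le\kappa$. The coefficient $1-\delta/\gamma_0$ in (6) is comparable to $\lambda/\kappa$. As in Lemma 2, once $r$ exceeds a constant, the other terms sum to

$$2|1-\delta/\gamma_1|\,e^{-r\operatorname{Re}\gamma_1}\{\cos(r\operatorname{Im}\gamma_1-\text{const})+\mathcal E_2\},\qquad|\mathcal E_2|\le1/2 .$$

Both $|1-\delta/\gamma_1|$ and $\operatorname{Re}\gamma_1-\gamma_0$ are bounded above and away from zero. Put

$$r^*=\frac{\log(\kappa/\lambda)}{\operatorname{Re}\gamma_1-\gamma_0}.$$

Then $F'<0$ beyond $r^*+O(1)$, and its sign alternates at the extrema of the cosine up to $r^*-O(1)$. This gives at least $r^*\operatorname{Im}\gamma_1/(2\pi)-O(1)$ modes, and (14) gives an upper bound. Now $\gamma_0-\delta$ and $\gamma_1-\sqrt{\kappa+4\pi i}$ are $O(\lambda/\kappa)$, and $(\lambda/\kappa)\log(\kappa/\lambda)$ is bounded. Both bounds therefore equal $C(\delta)\log(\kappa/\lambda)+O(1)$.

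If $\lambda>\kappa$, monotonicity in $p$ bounds $M_1$ by its value at $\lambda=\kappa$, which is $O(1)$.

*Part (c).* If $\lambda$ exceeds a suitable constant, Theorem 3(c) gives $\eta_n^2\ge\lambda(n-1)$ for all $n$, so $M_d\le1+\kappa/\lambda$. Otherwise $\delta$ is bounded, and (b) applies. ∎

### A.8 Proof of Theorem 5

Let $f_p$ be the GSN density with $\mu=0$ and $\sigma^2=1$, which is unimodal. Poisson summation, as for (6), gives for $r>0$

$$\frac{1-p}{p}f_p'(r)=-\sum_ke^{-r\sqrt{2\lambda+4\pi ik}} .$$

As $p\to0$, this converges locally uniformly to $-1-S(r)$, where

$$S(r)=2\operatorname{Re}\sum_{k\ge1}e^{-r\sqrt{4\pi ik}}=2e^{-\sqrt{2\pi}\,r}\{\cos(\sqrt{2\pi}\,r)+o(1)\}\qquad(r\to\infty).$$

By Theorem 2, we can fix a unimodal univariate GSN density $g$ with $\mu>0$, and then $g'(0)>0$. The rescaled density $g_p(r)=p\,g(pr)$ is again a unimodal GSN density, and $g_p'/\{p^2g'(0)\}\to1$ locally uniformly. The derivative of

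$$\frac{1-p}{p}f_p+\frac{g_p}{p^2g'(0)}$$

therefore converges locally uniformly on $(0,\infty)$ to $-S$, which changes sign infinitely often. For small $p$, this positive combination has at least $m$ modes, and normalising it gives the required mixture. ∎
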